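# Identifiability of diffusively coupled networks with nonlinear directed links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed network combines symmetric physical couplings with directed links. Its identification theory assumes linear links and requires an excitation signal, although diodes, check valves and saturating controllers are nonlinear. We ask whether such links can replace the excitation. All node signals are measured, and the links are strictly causal and Lipschitz with fading memory. The disturbance has an unknown full-rank rational spectrum and innovations of full support.

For static links and a physical part of known order with diagonal leading coefficient, one nonlinear link at an unknown position generically suffices on every connected graph. The network is then determined without excitation, up to scale and an exchange of symmetric linear terms between couplings and links.

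When no order is known, we give an exact rank test for links at known positions with distinct input nodes. For $m$ nonlinear links and $K$ excitation signals on $2m+K$ distinct nodes, it yields the threshold $2K+m\ge5$. This is necessary on every graph, and generically sufficient on complete graphs and fine square grids. For $K=0$ the links are determined up to one common filter. Linear links, by contrast, require $K(K-1)\ge2m$.

*Keywords:* System identification; Dynamic networks; Diffusive couplings; Nonlinear links; Reciprocity; Identifiability

## 1 Introduction

Whether a dynamic network can be recovered from data depends on which signals are excited and on what is known about the disturbances. For directed linear networks this is described by rank and path conditions [3,4]. Physical networks have symmetric couplings, and polynomial models that retain the symmetry can be identified from one excitation signal [2].

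Kivits and Van den Hof [1] added directed links to these models and called the result a mixed network. Their identifiability conditions include an excitation signal and known link positions. The excitation is indispensable: in a linear network with a free noise model, any observed spectrum can be attributed to the noise.

Diodes and check valves are among the components that motivate [1], where links are represented by transfer functions. These components are nonlinear, as is any controller with a saturating actuator. A linear noise model cannot imitate them. This suggests the question studied here: *can the directed links themselves serve as the excitation signals, and how many are needed?*

It is classical that switching or nonlinear feedback can make closed-loop data informative when the plant input is measured [5], [6, Section 13.4]. Nonlinear functions of measured signals are treated as inputs in [7], and related output-only problems in structural dynamics are studied in [8,9]. Nonlinearity also improves identifiability of directed networks, with all nodes excited [10] or with known nonlinearities and some nodes excited [11]. In [12], known time-varying gains take the place of an excitation.

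Here the link is unknown and its output is unmeasured, so it is an *uncalibrated* input. We calibrate the links against one another through the symmetry of the physical network. The principle is that of reciprocity calibration in acoustics [13]. The contribution is to determine when it succeeds:

1. With static links and known physical order, one nonlinear link generically suffices, and its position need not be known (Theorem 1).
2. With unknown orders, known link positions and distinct input nodes, identifiability of the links is equivalent to a rank condition (Theorem 2).
3. For nonlinear links this condition leads to graph criteria (Theorem 3) and to a sharp count of excitation signals (Theorem 4 and Corollary 1).

We know of no earlier identifiability result for diffusively coupled networks that needs neither an excitation signal nor structure in the noise spectrum.

Section 2 gives the physical setting, and Sections 3 and 4 define the models and the identification problem. Section 5 contains the identifiability results and Section 6 treats consistency. Sections 7 and 8 discuss the scope and conclude. Proofs are in the appendices.

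We write $x=q^{-1}$ for the delay and regard filters as real rational functions of $x$. A filter is *stable* if it has no pole in $|x|\le1$. A *unit* is a stable square matrix with a stable inverse. The coefficient of $x^\ell$ in $A$ is $A_\ell$, and $\mathbf e_i$ is the $i$th unit vector. A symmetric matrix is *on* a graph $\Gamma$ if its off-diagonal entries vanish at the non-edges. *Generic* means outside the zero set of a nonzero polynomial.

## 2 Physical networks with nonlinear links

Consider masses with positions $w$, mass matrix $M$, damping matrix $D$ and stiffness matrix $K_s$. Backward differences with step $T_s$ give
$$A(x)=M\frac{(1-x)^2}{T_s^2}+D\frac{1-x}{T_s}+K_s .$$
This matrix is symmetric, $A_2$ is diagonal, and the graph of $A_0$ is the physical graph.

A digital controller adds a force at one node that depends on the past position of another. A one-way element between nodes $i$ and $j$, evaluated at the previous sample, adds the force $f(w(t-1))$ with
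$$f(u)=-\kappa(\mathbf e_i-\mathbf e_j)\max(u_i-u_j,0).$$

The count behind the main result is as follows. The data reveal a nonlinear link up to an output filter and an added linear term, which leaves two unknown filters per link. Reciprocity supplies one equation for each pair of nodes at which a force enters. With $m$ links and $K$ calibrated excitation signals, $Km+\binom m2$ of these pairs involve a link, and
$$Km+\tbinom m2\ge 2m\iff 2K+m\ge5 .$$
The task is to prove that the data contain no further information about the links, and to decide when the equations are independent.

## 3 Network models

**Definition 1 (Link class).** The class $\mathcal G$ consists of the operators $(gu)(t)=\phi(u(t-1),u(t-2),\dots)$ for which $\phi(0)=0$ and $\phi$ is Lipschitz in the norm $\|u\|_\lambda=\sum_{\ell\ge1}\lambda^\ell|u(t-\ell)|$ for some $\lambda\in(0,1)$. An operator is *nonlinear* if it is not linear on finitely supported signals.

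This class contains the stable strictly proper filters and the delayed Lipschitz characteristics that vanish at zero. It is closed under sums and stable filtering.

**Definition 2 (Nonlinear mixed network model).** A model with $L$ node signals $w$ and $K\ge0$ excitation signals $r$ is
$$A w=B r+g(w)+F e, \tag{1}$$
where $A$ is a symmetric unit, $B$ is stable, $g\in\mathcal G$ is vector valued, and $F$ is a unit with $F(0)=I$. The triple $N=(A,B,g)$ is the *network*.

The noise filter $F$ is unknown and unstructured throughout. We use two model sets.

**Definition 3 (Known order, static links).** For $n\ge2$, the set $\mathcal M_n$ contains the networks in which:

1. $A$ is polynomial of degree $n$, with $A_n$ diagonal and nonsingular.
2. $B$ is polynomial.
3. $g(w)(t)=f(w(t-1))$ for a Lipschitz map $f:\mathbb R^L\to\mathbb R^L$ with $f(0)=0$.

**Definition 4 (Unknown orders, dynamic links).** Fix $K$ distinct nodes, called *ports*, and $m\ge1$ link positions. Link $k$ runs from its *tail* $j_k$ to its *head* $i_k\ne j_k$, and the tails are distinct. The set $\mathcal M_\infty$ contains the networks in which:

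1. $A$ is any symmetric unit.
2. The columns of $B$ are the unit vectors of the ports.
3. $g(w)=\sum_k\mathbf e_{i_k}g_k(w_{j_k})$ with scalar $g_k\in\mathcal G$.

Neither set assumes that the physical graph is known. In $\mathcal M_n$ the link positions are unknown too. The set $\mathcal M_\infty$ has none of the order, coprimeness or diagonality restrictions used in [1,2].

## 4 Identification

**Assumption 1 (Data).** The signals $(w,r,e)$ satisfy (1) and are jointly stationary with finite variance. If $K\ge1$, then $r$ has a positive definite spectral density. Given all of $r$ and the past $w^{t-1}$, the variable $e(t)$ has mean zero and support $\mathbb R^L$.

For example, let $e$ be nondegenerate Gaussian white noise independent of $r$. If the Lipschitz constant of $g$ is small enough, the contraction principle gives such a solution.

Define the residual and the prediction error by
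$$R_N(w,r)=Aw-Br-g(w),\qquad \varepsilon=A_0^{-1}F^{-1}R_N(w,r). \tag{2}$$
The predictor $\hat w(t)=w(t)-\varepsilon(t)$ depends only on $w^{t-1}$ and $r^t$. For the true model it is the conditional mean of $w(t)$.

**Definition 5 (Equivalence).** Networks $N$ and $N'$ are *equivalent* if $R_{N'}=UR_N$ on finitely supported signals for some unit $U$.

**Proposition 1 (Information in the data).** *Let $(N,F)$ generate data satisfying Assumption 1.*

1. *If a model $(N',F')$ has almost surely the same prediction error, then $N'$ is equivalent to $N$. This applies in particular if it generates data with the same law under Assumption 1.*
2. *If $N'$ is equivalent to $N$, then the very same signals $(w,r)$ satisfy (1) and Assumption 1 for $N'$, with a suitable noise model.*

*Proof.* See Appendix A.

Thus the data determine exactly the equivalence class of the network.

## 5 Network identifiability

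### 5.1 Static links in a network of known order

Two changes within $\mathcal M_n$ can never be detected: rescaling the unit of force, and moving a symmetric linear term between $A$ and $f$. Together they give
$$A'=c(A+xC),\qquad B'=cB,\qquad f'(u)=c\,(f(u)+Cu), \tag{3}$$
with a real $c\neq0$ and a constant symmetric $C$.

An *unreached mode* is a pair $x_0\in\mathbb C$, $v\in\mathbb C^L\setminus\{0\}$ such that
$$v^\top B(x_0)=0,\qquad v^\top\big(A(x_0)u-x_0f(u)\big)=0\quad\text{for all }u\in\mathbb R^L .$$
For linear $f$, absence of such modes is left coprimeness as in [1,2]. For nonlinear $f$ they can be absent even when $K=0$.

**Theorem 1 (One link replaces the excitation).** *Let $N\in\mathcal M_n$, and let the graph of $A_0$ be connected.*

1. *If $N$ has no unreached mode, every equivalent network in $\mathcal M_n$ has the form (3).*
2. *For $n=2$ the converse holds, provided that $A-x\,Df(u_0)$ is a unit at some point $u_0$ where $f$ is differentiable.*
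3. *Fix any nonlinear $f$ and any connected graph $\Gamma$. For generic $A$ on $\Gamma$ with diagonal $A_n$, there is no unreached mode, even if $K=0$.*
4. *If $K=0$, all networks with linear $f(u)=Gu$ and with $A-xG$ a unit are equivalent to one another.*

*Proof.* See Appendix B.

Parts 3 and 4 form a dichotomy. Without excitation, the data say nothing about a stable linear network, whereas one nonlinear element generically determines the network up to (3).

The term $C$ disappears for one-way links. Restrict the model set to $f_i(u)=\sum_{j\ne i}f_{ij}(u_j)$ with each $f_{ij}$ zero or nonlinear, and suppose that the true network has no two opposite links. Then $C_{ii}=0$. Moreover, $f_{ji}=0$ makes $f'_{ji}(u_i)=cC_{ij}u_i$ linear, so $C_{ij}=0$. Positions, directions and characteristics are then all determined, up to the factor $c$.

### 5.2 An exact test for unknown orders

**Definition 6 (Link identifiability).** The links are *identifiable at* $N\in\mathcal M_\infty$ if every equivalent $N'\in\mathcal M_\infty$ satisfies $g'_k=\gamma g_k$ for all $k$. Here $\gamma=1$ if $K\ge1$, and $\gamma$ is one nonzero scalar filter if $K=0$.

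The filter $\gamma$ is unavoidable for $K=0$, since (1) can be multiplied by any scalar unit. Knowing one link removes it.

Suppose that each link of $N$ is either nonlinear or a rational filter. Collect the rational links in a matrix $G$ and put $\Upsilon=A-G$. The *sources* are the ports and the heads of the nonlinear links, and we assume that there is at least one. Let the columns of $E$ be their unit vectors, and put $T=\Upsilon^{-1}E$. Consider the *reciprocity equation*
$$T^\top(E\alpha+\Omega T)\quad\text{is symmetric}. \tag{4}$$
The unknown $\alpha$ is diagonal, is indexed by the sources, and vanishes at the ports. The unknown $\Omega$ is supported on the positions $(i_k,j_k)$. Both have rational entries. The *trivial* solutions are $(0,0)$ if $K\ge1$, and $(cI,cG)$ with rational $c$ if $K=0$.

**Theorem 2 (Rank test).** *For such a network, the links are identifiable at $N$ if and only if (4) has only trivial solutions. In that case every equivalent network also has $T'=\gamma^{-1}T$. If the test fails and $A$ is polynomial, identifiability already fails among networks with polynomial $A'$.*

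*Proof.* See Appendix C.

The test does not depend on the shape or the dynamics of the nonlinear links. When all links are nonlinear, $T=A^{-1}E$ is the response of the bare physical network to forces at the sources. It is determined although no link force is measured.

If all links are linear and $K\ge1$, then $\alpha=0$, and (4) consists of $\binom K2$ equations in $m$ unknowns. Identifiability then requires
$$K(K-1)\ge 2m. \tag{5}$$
This special case is the kernel counterpart of the rank test of Vu et al. [14], who ask which responses become reachable when nonreciprocal linear bonds are added to a network.

### 5.3 Graph conditions

For the rest of Section 5, all links are nonlinear.

**Definition 7 (Admissible pair).** Let $\pi$ map the tails to the sources, fixing any tail that is a source. Let $\mathcal Q$ be a graph on the sources. Link $k$ *occupies* the pair $\{i_k,\pi(j_k)\}$. We call $(\pi,\mathcal Q)$ *admissible* if:

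1. Each occupied pair has two distinct elements, and no pair is occupied twice.
2. After the occupied pairs are deleted from $\mathcal Q$, every source is connected to a port. For $K=0$, the remaining graph is connected.

A *contraction* of $\Gamma$ is a partition of its nodes into connected regions, each containing exactly one source. It defines a pair $(\pi,\mathcal Q)$: each tail is mapped to the source of its region, and two sources are adjacent if their regions are.

**Theorem 3 (Graph conditions).** *Consider networks in $\mathcal M_\infty$ with all links nonlinear and with $A$ on a graph $\Gamma$.*

1. *If the links are identifiable at one such network, then an admissible pair exists with the following property. Each tail $j$ is joined to $\pi(j)$, and the ends of each edge of $\mathcal Q$ are joined to each other, by a path of $\Gamma$ containing no other source.*
2. *If $\Gamma$ has an admissible contraction, the links are identifiable at every such network with generic $A_0$.*

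*Proof.* See Appendix D.

Condition 1 of Definition 7 excludes self-loops and opposite links, as [1] does. Here the exclusion applies to the contracted network.

**Example 1 (A chain without excitation).** Take a chain of ten masses, with a nonlinear link from each even node $j$ to node $j+5$ modulo $10$. Use the regions $\{1,2\},\{3,4\},\dots,\{9,10\}$. Then $\mathcal Q$ is the path $1,3,5,7,9$, and the occupied pairs are $\{1,7\},\{3,9\},\{1,5\},\{3,7\},\{5,9\}$. None of these is an edge of $\mathcal Q$. The five links are therefore generically identifiable from the disturbances alone.

### 5.4 The number of excitation signals

Suppose that the ports, the heads and the tails form three disjoint sets. Let the $h$ heads receive $d_1\ge\dots\ge d_h$ links. Consider the inequalities
$$\sum_{i=1}^y(d_i+1)\le y(K+h)-\binom{y+1}2+\delta_y,\qquad y=1,\dots,h, \tag{6}$$
where $\delta_y=1$ if $K=0$ and $y=h$, and $\delta_y=0$ otherwise. They resemble Landau's conditions for tournament scores [15].

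**Theorem 4 (Sharp count).** *Let all links be nonlinear, and let ports, heads and tails be disjoint.*

1. *If (6) fails, the links are not identifiable at any such network in $\mathcal M_\infty$.*
2. *If (6) holds, they are identifiable for generic $A_0$ on the complete graph.*
3. *Assign distinct points of the open unit square to the ports, heads and tails, and place each at a nearest node of a square grid on that square. If (6) holds and the grid is sufficiently fine, the links are identifiable for $A$ on the grid with generic $A_0$.*

*Proof.* See Appendix E.

**Corollary 1 (Threshold).** *If the $m$ nonlinear links and $K$ ports use $2m+K$ distinct nodes, then (6) is equivalent to*
$$2K+m\ge5 .$$

*Proof.* Here $h=m$ and all $d_i=1$. When $\delta_y=0$, inequality (6) reads $y+5\le2K+2m$. For $K\ge1$ the strongest case is $y=m$, which is the claim. For $K=0$ the case $y=m$ reads $2m\le\binom m2+1$. This means $m\ge5$, which implies the other cases. ∎

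On the graphs of Theorem 4, the least number of excitation signals in $\mathcal M_\infty$ is thus as follows.

| Number of links $m$ | 1 | 2 | 3 | 4 | 5 | 100 |
|---|---|---|---|---|---|---|
| Nonlinear links (exact) | 2 | 2 | 1 | 1 | 0 | 0 |
| Linear links (lower bound (5)) | 2 | 3 | 3 | 4 | 4 | 15 |

Adding unknown nonlinear links makes the problem easier. If one link is removed from Example 1, the other four cease to be identifiable.

## 6 Consistency

For a family of models indexed by $\theta\in\Theta$ and a weight $S\succ0$, let
$$\hat\theta_\tau\in\arg\min_{\theta\in\Theta}\frac1\tau\sum_{t=1}^\tau\varepsilon^\top(t,\theta)S\varepsilon(t,\theta),$$
with the signals before $t=1$ replaced by zero.

**Theorem 5 (Consistency).** *Suppose that:*

1. *The data are ergodic and satisfy Assumption 1.*
2. *$\Theta$ is a compact metric space, and the family contains the true model.*
3. *The predictors share a Lipschitz constant in one norm $\|\cdot\|_\lambda$ on $(w^{t-1},r^t)$, and are continuous in $\theta$ at each finitely supported argument.*

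*Then, with probability one, every limit point of $\hat\theta_\tau$ gives a network equivalent to the true one.*

*Proof.* See Appendix F.

Under the identifiability conditions of Section 5, every limit point in the relevant model set is therefore correct up to the stated ambiguity.

## 7 Discussion

*Saturating links.* Suppose that all links in the model set have bounded output and that the true ones are nonzero. Equation (C.2) then forces $\Omega=0$, because a nonzero linear filter has unbounded output. By (D.1) and (D.2), only trivial solutions remain for generic $A_0$ on any connected graph. With this prior knowledge, any number of links is identifiable for any $K$.

*Unmeasured nodes.* Since $A$ may be rational in $\mathcal M_\infty$, the results cover Kron reductions [16] onto any set containing the ports, heads and tails. The reduced model must satisfy Definition 2 and Assumption 1.

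*Limitations.* On a general sparse graph, Theorem 2 is exact, but the two conditions of Theorem 3 differ in whether the paths must be compatible with one partition. We have not closed this gap. Shared tails and unknown link positions are covered only in $\mathcal M_n$. Direct feedthrough and unstable link dynamics are excluded. Finally, Theorem 5 provides neither a convex algorithm nor a convergence rate.

## 8 Conclusions

Nonlinear directed links act as uncalibrated excitation signals, and the symmetry of the physical couplings can calibrate them. With known physical order, one static nonlinear link generically suffices. With unknown orders and known link positions, a rank test decides identifiability. For nonlinear links and ports on distinct nodes, the threshold $2K+m\ge5$ is always necessary and is generically attained on complete graphs and fine grids.

## A Proof of Proposition 1

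*Part 1.* If the two models generate the same law, both predictors are the conditional mean, so they agree almost surely. Subtracting the predictors gives
$$\Psi(w^{t-1})+(Wr)(t)=0\quad\text{almost surely},$$
with $\Psi\in\mathcal G$ and $W$ stable.

Condition on $r$, and fix a finitely supported past $u$ and $\delta>0$. The tail $\sum_{\ell>p}\lambda^\ell|w(t-\ell)|$ tends to zero almost surely. For some $p$ beyond the support of $u$, it is therefore below $\delta$ with positive probability. Each of the following $p$ samples has full conditional support. Hence $\|w^{t-1}-u\|_\lambda<2\delta$ with positive probability.

By continuity, $\Psi(u)=-(Wr)(t)$ for every such $u$. Taking $u=0$ gives $Wr=0$, and then $\Psi=0$. Positivity of the spectrum of $r$ gives $W=0$. Thus the two maps $\varepsilon$ in (2) coincide, and $R_{N'}=UR_N$ with the unit $U=F'A_0'A_0^{-1}F^{-1}$.

*Part 2.* By continuity, $R_{N'}=UR_N$ extends to the data. Take $F'=UFU(0)^{-1}$ and $e'=U(0)e$. ∎

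## B Proof of Theorem 1

Put $p_u(x)=A(x)u-xf(u)$. The generating function of $R_N(w,0)$ is $\sum_tx^tp_{w(t)}(x)$. Equivalence in $\mathcal M_n$ therefore means
$$p'_u=Up_u\quad\text{for all }u\in\mathbb R^L,\qquad B'=UB. \tag{B.1}$$

*Part 1.* Suppose that $U$ has a pole of order $\nu$ at $x_0\in\mathbb C$. Multiply (B.1) by $(x-x_0)^\nu$ and let $x\to x_0$. Any nonzero row of the leading Laurent coefficient of $U$ gives an unreached mode. Hence $U$ is polynomial.

If $U$ has degree $d\ge1$, the coefficient of $x^{n+d}$ in (B.1) gives $U_dA_n=0$, which is impossible. So $U=A'_nA_n^{-1}$ is constant and diagonal.

Symmetry of $A_0'=UA_0$ gives $(U_{ii}-U_{jj})(A_0)_{ij}=0$. By connectivity, $U=cI$. Comparing coefficients in (B.1) yields (3) with $C=A_1'/c-A_1$.

*Part 2.* Let $(x_0,v)$ be an unreached mode. Differentiation at $u_0$ gives $v^\top(A(x_0)-x_0Df(u_0))=0$, so $|x_0|>1$. The quadratic $v^\top p_u$ vanishes at $x_0$. Its constant and leading coefficients therefore give
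$$v^\top p_u(x)=(x-x_0)\big(-x_0^{-1}v^\top A_0u+x\,v^\top A_2u\big).$$
For $\epsilon\in\mathbb C$, define the following, with real parts taken for real $x$:
$$U=I+\operatorname{Re}\frac{\epsilon A_0vv^\top}{x-x_0},\qquad B'=UB,$$
$$A'=A-\operatorname{Re}\big(\epsilon x_0^{-1}A_0vv^\top A_0\big),\qquad f'(u)=f(u)-\operatorname{Re}\big(\epsilon A_0vv^\top A_2\big)u .$$
Then (B.1) holds, $A'$ is symmetric, and $B'$ is polynomial because $v^\top B(x_0)=0$. For small $\epsilon$, both $U$ and $A'$ are units.

Since $A_0v\neq0$, we can choose the argument of $\epsilon$ so that $A_0'\ne A_0$. As $A'_2=A_2$, this network is not of the form (3).

*Part 3.* Let $G$ be the matrix with $G\mathbf e_i=f(\mathbf e_i)$ for all $i$. Choose $u$ with $b=f(u)-Gu\ne0$. At an unreached mode $x_0\ne0$, since $A_0$ is nonsingular. Thus $v^\top f$ is linear and equals $v^\top G$. It follows that
$$v^\top\begin{bmatrix}A(x_0)-x_0G& b\end{bmatrix}=0 .$$
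By the Popov–Belevitch–Hautus test, no such $(x_0,v)$ exists if the companion pair of $A_n^{-1}(A-xG)$ and $A_n^{-1}b$ is controllable. The controllability matrix is rational in the coefficients of $A$. One controllable example, stable or not, therefore proves genericity.

Let $J$ be the adjacency matrix of a spanning tree of $\Gamma$, and put $W=\operatorname{diag}(1,\dots,L)+\epsilon J$. For small $\epsilon>0$ its eigenvalues $k+O(\epsilon)$ are simple. Normalise the $k$th eigenvector by $y_k=1$ and solve the other rows by a Neumann series. This gives
$$y_l=\epsilon^{\operatorname{dist}(k,l)}\prod_p(k-p)^{-1}\,(1+O(\epsilon)),$$
where $p$ runs over the nodes other than $k$ on the tree path from $k$ to $l$. So no eigenvector has a zero entry (compare [17]).

Choose a nonsingular diagonal $Z$ with $y^\top Z^{-1}b\neq0$ for all $L$ eigenvectors, and take $A=sZ(x^nI+W)Z$. Its left null vectors are the multiples of the vectors $Z^{-1}y$. The pair is thus controllable when $G=0$. Controllability is an open condition, so it also holds for the given $G$ when $s$ is large.

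*Part 4.* Take $U=(A'-xG')(A-xG)^{-1}$. ∎

## C Proof of Theorem 2

Put $\tilde g_k=g_k$ for a nonlinear link and $\tilde g_k=0$ otherwise. Then
$$R_N=\Upsilon w-Br-\sum_k\mathbf e_{i_k}\tilde g_k(w_{j_k}).$$
We use one observation repeatedly: if $a\ne0$ is rational and $ag_k$ is linear, then $g_k$ is linear. Indeed, responses to finitely supported signals are formal Laurent series in $x$, and these can be divided by $a$.

*Sufficiency.* Let $R_{N'}=UR_N$ and put $G'=A'-U\Upsilon$. Taking $w=0$ gives $UB=B$.

Next take $r=0$ and $w=\mathbf e_ju$ for a scalar signal $u$. If $j$ is not a tail, then $G'\mathbf e_j=0$. If $j=j_k$ and $i=i_k$, distinctness of the tails gives
$$G'\mathbf e_ju=\mathbf e_ig_k'(u)-U\mathbf e_i\tilde g_k(u). \tag{C.1}$$
In a row $l\ne i$, this says that $U_{li}\tilde g_k=-G'_{lj}$ is linear. Hence $G'_{lj}=0$, and also $U_{li}=0$ if link $k$ is nonlinear. Row $i$ gives
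$$g_k'=U_{ii}\tilde g_k+G'_{ij}. \tag{C.2}$$

Consequently $UE=E(I+\alpha)$ and $G'=G+\Omega$, with $\alpha$ and $\Omega$ of the form required in (4). The symmetric matrix $\Delta=A'-A=(U-I)\Upsilon+\Omega$ satisfies
$$\Delta T=E\alpha+\Omega T. \tag{C.3}$$
Multiplication by $T^\top$ gives (4).

If this solution is trivial, then $UE=\gamma E$ and $G'=\gamma G$, with $\gamma$ as in Definition 6. Now (C.2) gives $g_k'=\gamma g_k$, and $T'=(U\Upsilon)^{-1}E=\gamma^{-1}T$.

*Necessity.* Let $(\alpha,\Omega)$ be a nontrivial solution. Put $Z=E\alpha+\Omega T$ and $H=E^\top\Upsilon$, so that $HT=I$. Define
$$\Delta=ZH+H^\top Z^\top-H^\top T^\top ZH,\qquad V=(\Delta-\Omega)\Upsilon^{-1}.$$
Since $T^\top Z$ is symmetric, $\Delta$ is symmetric and satisfies (C.3). Hence $VE=E\alpha$.

Multiply $\alpha,\Omega,\Delta,V$ by $\epsilon x\,d(x)$, where $d$ is a common denominator and $\epsilon\ne0$ is real. All four become polynomial and vanish at $x=0$, and the solution remains nontrivial. For small $\epsilon$, both $U=I+V$ and $A'=A+\Delta$ are units.

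Now $UB=B$, $UE=E(I+\alpha)$ and $A'-U\Upsilon=G+\Omega$. Define $g'_k\in\mathcal G$ by (C.2) with $G'=G+\Omega$. Then $R_{N'}=UR_N$, and $A'$ is polynomial if $A$ is.

Suppose that $g'_k=\gamma g_k$ for all $k$. For a nonlinear link, the observation gives $\alpha_{i_k}=\gamma-1$ and $\Omega_{i_kj_k}=0$. For a linear link, $\Omega_{i_kj_k}=(\gamma-1)G_{i_kj_k}$. The solution would then be trivial, a contradiction. ∎

## D Proof of Theorem 3

Here $G=0$. If $K=0$, set one entry of $\alpha$ to zero, which removes the trivial solutions. The test then says that the coefficient matrix of (4) has full column rank. We say that a nonsingular real symmetric matrix $A$ *passes* if this holds over $\mathbb R$ with $T=A^{-1}E$.

List the sources first and suppose that the non-source block $A_{22}$ is nonsingular. Put
$$X=\begin{bmatrix}I\\-A_{22}^{-1}A_{21}\end{bmatrix},\qquad Y=X^\top AX .$$
Then $T=XY^{-1}$. Write $\beta_k=\Omega_{i_kj_k}$. Multiplying (4) by $Y$ on both sides gives one equation for each pair of distinct sources:
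$$(\alpha_s-\alpha_{s'})Y_{ss'}+\sum_{k:\,i_k=s}\beta_kX_{j_ks'}-\sum_{k:\,i_k=s'}\beta_kX_{j_ks}=0. \tag{D.1}$$

**Lemma 1 (Unit rows).** *In (D.1), replace each row $X_{j_k}$ by the unit row of a source $\pi(j_k)$, and let $\mathcal Q$ be the graph of $Y$. The resulting system has full column rank if and only if $(\pi,\mathcal Q)$ is admissible.*

*Proof.* If Condition 1 of Definition 7 fails, the column of some $\beta_k$ is zero or two such columns are parallel. If it holds, the equation of each occupied pair determines its own $\beta_k$ from $\alpha$. The other equations say exactly that $\alpha$ is constant along the unoccupied edges of $\mathcal Q$. They force $\alpha=0$ if and only if Condition 2 holds. ∎

*Part 1.* By Theorem 2, $A(x)$ passes at some real $x$. A small change of its diagonal makes $A_{22}$ nonsingular and preserves the rank.

Choose a nonzero maximal minor of (D.1). The column of $\beta_k$ is linear in the row $X_{j_k}$. Expand each of these rows in unit rows. Some term of the multilinear expansion is nonzero. It gives a map $\pi$ with $X_{j_k,\pi(j_k)}\neq0$ for which the system of Lemma 1 has full rank. So $(\pi,\mathcal Q)$ is admissible.

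The matrix $A_{22}^{-1}$ is block diagonal over the components of $\Gamma$ with the sources removed. Nonzero entries of $X$ and $Y$ therefore give the required paths.

*Part 2.* Let $\mathcal L_1$ be the Laplacian of the edges inside regions, and $\mathcal L_2$ that of the edges between regions. For $\epsilon\ge0$, the matrix
$$A=EE^\top+\mathcal L_1+\epsilon\mathcal L_2$$
is positive definite and is on $\Gamma$. At $\epsilon=0$, $X$ is the indicator matrix $X^0$ of the regions. Since $E^\top X=I$ and $\mathcal L_1X^0=0$,
$$X=X^0+O(\epsilon),\qquad Y=I+\epsilon\,(X^0)^\top\mathcal L_2X^0+O(\epsilon^2). \tag{D.2}$$
An off-diagonal entry of $(X^0)^\top\mathcal L_2X^0$ is minus the number of edges between the two regions.

Divide the $\alpha$-columns of (D.1) by $\epsilon$ and let $\epsilon\to0$. The limit is the system of Lemma 1 for the given contraction, and it has full rank. Hence $A$ passes for small $\epsilon>0$.

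The minors of the coefficient matrix of (4) are rational in $A$, so a generic real matrix on $\Gamma$ passes. If $A_0$ passes, the rational system has full rank at $x=0$, and thus over the rational functions. Theorem 2 applies. ∎

## E Proof of Theorem 4

**Lemma 2 (Counting).** *An admissible pair exists if and only if (6) holds.*

*Proof.* Let $P$ be the set of pairs of sources that contain a head. Regard $P$ as a graph in which all ports are merged into one vertex. Let $r_1$ be the rank function of its cycle matroid and put $\rho=r_1(P)$.

For $Z\subseteq P$, let $r_2(Z)$ be the size of a largest matching of links to pairs in $Z$, where each link must receive a pair containing its head. This is the rank function of a transversal matroid. The tails are distinct and are not sources, so $\pi$ can be chosen freely. An admissible pair therefore exists exactly when the two matroids have disjoint independent sets of sizes $\rho$ and $m$.

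For a set $I$ of $y$ heads, let $d(I)$ count the links into $I$, and let $P_I$ be the set of pairs meeting $I$. Then
$$|P_I|=y(K+h)-\tbinom{y+1}2,\qquad r_1(P\setminus P_I)=\rho-y+\delta_y .$$
Thus (6) is equivalent to
$$d(I)+\rho-r_1(P\setminus P_I)\le|P_I|\quad\text{for all }I. \tag{E.1}$$
This condition is necessary. The links into $I$ occupy $d(I)$ pairs of $P_I$, and a spanning tree needs at least $\rho-r_1(P\setminus P_I)$ others.

For sufficiency we use two standard formulas [18]. By the matroid union theorem, the largest union of two independent sets, one from each matroid, has size
$$\min_{Z\subseteq P}\big(|P\setminus Z|+r_1(Z)+r_2(Z)\big).$$
By the deficiency form of Hall's theorem, $r_2(Z)=\min_I\big(m-d(I)+|Z\cap P_I|\big)$. For a minimising $I$,
$$\begin{aligned}|P\setminus Z|+r_1(Z)+r_2(Z)&=m-d(I)+|P_I|+|P\setminus(Z\cup P_I)|+r_1(Z)\\&\ge m-d(I)+|P_I|+r_1(P\setminus P_I)\\&\ge m+\rho,\end{aligned}$$
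where the last step is (E.1). The required disjoint sets exist. ∎

*Parts 1 and 2.* Part 1 follows from Lemma 2 and Theorem 3(1). On the complete graph, every $\pi$ comes from a contraction with $\mathcal Q$ complete. Adding edges to $\mathcal Q$ preserves admissibility, so Part 2 follows from Theorem 3(2).

*Part 3.* Choose an admissible pair in which $\mathcal Q$ is a forest with no occupied edge. Join each tail $j$ to $\pi(j)$, which again gives a forest. Draw it in the open square, at the prescribed points, with noncrossing polygonal arcs. This can be done one edge at a time, because a polygonal forest does not separate the square.

Remove a short open piece from the middle of each edge of $\mathcal Q$. What remains is a family of disjoint compact connected sets $C_s$, one for each source $s$. Let $V_s$ consist of the corners of the closed grid cells that meet $C_s$. On a fine grid the sets $V_s$ are connected and disjoint, and $V_s$ contains $s$ and the tails mapped to $s$.

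The cells along a removed piece contain a grid path between the two corresponding sets $V_s$ and $V_{s'}$. Choose it with its interior outside both sets. On a fine grid these paths avoid one another and all other sets. Add the interior of each path to one of its two sets.

Finally, attach the remaining nodes one at a time to an adjacent region. The resulting contraction has the map $\pi$, and its graph contains $\mathcal Q$. It is admissible, so Theorem 3(2) applies. ∎

## F Proof of Theorem 5

The common Lipschitz bound and the density of finitely supported sequences make $\varepsilon(t,\theta)$, computed from the infinite past, continuous in $\theta$. They also give $\mathbb E\sup_\theta|\varepsilon(t,\theta)|^2<\infty$. Replacing the initial past by zero changes it by $O(\lambda^t)$, almost surely and uniformly in $\theta$.

Averages of a stationary ergodic sequence of continuous functions on a compact metric space converge uniformly almost surely if the supremum norm is integrable [19]. The criterion therefore converges uniformly to the continuous function $\bar V(\theta)=\mathbb E\,\varepsilon^\top S\varepsilon$, and every limit point of $\hat\theta_\tau$ minimises $\bar V$.

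The true predictor, with parameter $\theta^0$, is the conditional mean. Hence
$$\bar V(\theta)=\bar V(\theta^0)+\mathbb E\big|S^{1/2}\big(\varepsilon(t,\theta)-\varepsilon(t,\theta^0)\big)\big|^2 .$$
Every minimiser thus has almost surely the true prediction error, and Proposition 1 applies. ∎
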